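\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bo}{\bar\omega}

\title{On the optimal step size and rate of SGD\\ in non-convex over-parametrized learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassily, Belkin and Ma proved that stochastic gradient descent (SGD) converges exponentially on smooth interpolating losses whose average satisfies the Polyak-{\L}ojasiewicz (PL) condition with constant $\alpha$. Their step size is proportional to $\alpha$, so their bound is of order $\alpha^{-2}\log(1/\varepsilon)$ iterations. They asked whether the step size has to depend on $\alpha$. In this note we strengthen their theorem by replacing the smoothness constant in the step size with an \emph{effective curvature}, determined by the modulus of continuity of the Hessian. For a Lipschitz Hessian, from an arbitrary starting point and at any fixed confidence level, SGD converges with a constant step of order $\alpha^{3/4}$, and with increasing steps it needs only $O(\alpha^{-7/4}+\alpha^{-1}\log(1/\varepsilon))$ iterations. A lower bound, valid for every modulus, every order of the samples and adaptively chosen steps, shows that the effective curvature is the right quantity. In particular, the exponents $3/4$ and $7/4$ are optimal for SGD.
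\end{abstract}

\section{Introduction}

When a model fits all of its training data, the noise in SGD vanishes together with the loss, and the step size need not decay. How fast SGD converges then depends on how large a step it tolerates.

This note studies that question for an average $\cL=\frac1n\sum_i\ell_i$ of non-negative $\beta$-smooth losses, where $\cL$ is $\lambda$-smooth and satisfies the PL condition $\|\nabla\cL\|^2\ge\alpha\cL$. Bassily, Belkin and Ma \cite[Theorem 1]{BBM18} showed that SGD with batch size $m$ and a step $\eta$ of order $\frac{m\alpha}{\lambda(\beta+\lambda(m-1))}$ contracts the expected loss by the factor $1-\alpha\eta/2$. For $m=1$ this step is smaller, by a factor of order $\alpha/\lambda$, than the one available for convex losses \cite{MBB18}. They left open whether the dependence on $\alpha$ is needed.

Our aim is to determine the correct step size. At loss level $\Delta$ it turns out to be of order
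\[
\min\Big\{\frac1\lambda,\ \frac{m\alpha}{\beta\,\gamma(\Delta)}\Big\}.
\]
Here $\gamma(\Delta)$ is the least $\gamma\ge\alpha$ such that the Hessian of $\cL$ varies by at most $\gamma$ over distances $\sqrt{\alpha\Delta}/\gamma$. It never exceeds $2\lambda$. The formula covers the following regimes.

\begin{itemize}
\item[] \emph{No regularity of the Hessian.} Taking $\gamma=2\lambda$ recovers the theorem of \cite{BBM18}, up to absolute constants.

\item[] \emph{Lipschitz Hessian.} If $\nabla^2\cL$ is $\rho$-Lipschitz, then $\gamma(\Delta)\le\alpha+(\rho^2\alpha\Delta)^{1/4}$. For $m=1$ and a fixed confidence level, the number of iterations needed to reach loss $\varepsilon$ improves
\[
\text{from}\quad O\Big(\frac{\beta\lambda}{\alpha^2}\log\frac{\cL(w_0)}\varepsilon\Big)
\quad\text{to}\quad
O\Big(\frac{\beta\rho^{1/2}\cL(w_0)^{1/4}}{\alpha^{7/4}}+\frac\beta\alpha\log\frac{\lambda\cL(w_0)}{\alpha\varepsilon}\Big).
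\]
The second term has the order of the strongly convex bound. Non-convexity costs only the first term, which does not involve $\varepsilon$.

\item[] \emph{H\"older Hessian.} With H\"older exponent $\nu$, the step size scales as $\alpha^{(2+\nu)/(2+2\nu)}$. Every $\nu>0$ therefore gives a polynomial gain.
\end{itemize}

\noindent{\bf Technical contributions:}
Theorem~\ref{thm:upper} proves exponential convergence at the step size above. It is global, it does not depend on $n$ or on the dimension, and it adds no assumption on the individual losses or on the noise. The proof splits each iterate into a virtual point and a remainder. The remainder absorbs the noise in directions of non-negative curvature, and a single potential controls both parts. Section~\ref{sec:impl} derives the iteration bounds.

Theorem~\ref{thm:lower} gives the matching lower bound. On an explicit over-parametrized problem with analytic $\cL$, steps larger by a constant factor never halve the loss. Moreover, no choice of steps in $[0,2/\lambda]$ and no order of the samples improves the rate by more than a constant factor. So the dependence on $\alpha$ questioned in \cite{BBM18} is necessary, and we obtain its exact order in each regularity class.

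The absolute constants are far from optimized. The improved rates hold on an event of probability $1-\delta$, at the price of evaluating $\gamma$ at $\cL(w_0)/\delta$. Both theorems concern SGD itself, and the lower bound does not apply to variance-reduced methods such as \cite{PAGE}.

\paragraph{Examples and Related Work:}
The PL condition goes back to Polyak \cite{Pol63}; examples from machine learning are collected in \cite{KNS16,BBM18}. Later global analyses of SGD \cite{VBS19,KR20,GSL21} cover other noise models, but in the present setting with $m=1$ they still give order $\beta\lambda\alpha^{-2}\log(1/\varepsilon)$.

The closest result is due to Liu, Drusvyatskiy, Belkin, Davis and Ma \cite{Liu23}. They obtain steps of order $1/\beta$ under an additional ``aiming'' condition. They verify it for wide networks and, for a $\rho$-Lipschitz Hessian, within distance of order $\alpha/\rho$ of the minimizers. A bound on the loss guarantees such proximity only when $\cL\lesssim\alpha^3/\rho^2$, which is the range where $\gamma$ is of order $\alpha$. Kassing and Kruse \cite{KK26} find the sharp asymptotic rate near a minimizer of a $C^2$ PL function. Our results determine what happens outside these neighborhoods.

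The idea of treating positive and negative curvature separately comes from Fang, Lin and Zhang \cite{FLZ19}. For a Lipschitz Hessian and uniformly bounded or sub-Gaussian noise, they show that an average of SGD iterates is $\epsilon$-stationary after $\tilde O(\epsilon^{-7/2})$ steps of size about $\epsilon^{3/2}$. Setting $\epsilon=\sqrt{\alpha\Delta}$ suggests our exponent $3/4$. Their theorem does not give it, because here the noise depends on the iterate and can exceed its root mean square by a factor of order $\sqrt{\beta/\alpha}$. Virtual iterates are a standard device; see for example \cite{Mania17}. Drori and Shamir \cite{DS20} prove lower bounds for finding stationary points by SGD, without PL or interpolation. Our hard instance uses the known tendency of noise to push SGD toward flatter regions \cite{BGVV20}.

\section{Exponential Convergence of SGD with Larger Steps}\label{sec:upper}

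Let $\cH$ be a real Hilbert space. We use the normalization of \cite{BBM18}.

\begin{defn}[$\alpha$-PL function]
A differentiable $f:\cH\to\re$ with $\inf f=0$ is $\alpha$-PL if $\|\nabla f\|^2\ge\alpha f$ on $\cH$.
\end{defn}

\paragraph{The ERM problem:}
Each $\ell_i:\cH\to\re$ is $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz. The average $\cL=\frac1n\sum_{i=1}^n\ell_i$ is $\lambda$-smooth and $\alpha$-PL.

\begin{assumption}[Interpolation]\label{as:int}
All $\ell_i$ are non-negative, and $\inf\cL=0$.
\end{assumption}

Smoothness and non-negativity give $\|\nabla\ell_i\|^2\le2\beta\ell_i$ and $\|\nabla\cL\|^2\le2\lambda\cL$. We may therefore assume $0<\alpha\le2\lambda\le2\beta$. We also have
\begin{equation}\label{eq:maxgrad}
\|\nabla\ell_i(v)\|\le2\beta\sqrt{\cL(v)/\alpha}\qquad\text{for all $i$ and $v$},
\end{equation}
by the usual proof of quadratic growth \cite{KNS16}. Indeed, along the gradient flow from $v$ the loss decays exponentially, and $-\frac{d}{dt}\sqrt\cL\ge\frac{\sqrt\alpha}2\|\nabla\cL\|$ while $\cL>0$. So the flow has length at most $2\sqrt{\cL(v)/\alpha}$ and converges to a zero of $\cL$, where every $\nabla\ell_i$ vanishes.

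\begin{defn}[Modulus and effective curvature]\label{def:mod}
A \emph{modulus} is a continuous non-decreasing function $\omega:[0,\infty)\to[0,2\lambda]$ such that $\omega(r)/r$ is non-increasing on $(0,\infty)$. We say that $\cL$ \emph{has modulus} $\omega$ if for every $a\in\cH$ there is a self-adjoint operator $H_a$ with $\|H_a\|\le\lambda$ such that, for every $r>0$, the map $x\mapsto\nabla\cL(x)-H_ax$ is $\omega(r)$-Lipschitz on the closed ball of radius $r$ about $a$. The \emph{effective curvature} at level $\Delta>0$ is
\[
\gamma(\Delta)=\min\big\{\gamma\ge\alpha:\ \omega\big(\sqrt{\alpha\Delta}/\gamma\big)\le\gamma\big\}.
\]
\end{defn}

The function $\gamma(\cdot)$ is non-decreasing and takes values in $[\alpha,2\lambda]$. Every $\lambda$-smooth function has the modulus $\omega\equiv2\lambda$, with $H_a=0$. If $\cL$ is $C^2$ and $\|\nabla^2\cL(x)-\nabla^2\cL(y)\|\le\omega(\|x-y\|)$, then $\cL$ has modulus $\omega$, with $H_a=\nabla^2\cL(a)$.

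Mini-batch SGD is the recursion
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\frac{\eta_t}m\sum_{j=1}^m\nabla\ell_{i_t^{(j)}}(w_t),
\end{equation}
where the indices are independent and uniform on $\{1,\dots,n\}$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. In the setting above, suppose that Assumption~\ref{as:int} holds and that $\cL$ has modulus $\omega$. Put
\[
\eta^*(m,\Delta)=c\,\min\Big\{\frac1\lambda,\ \frac{m\alpha}{\beta\,\gamma(\Delta)}\Big\}.
\]
Take any $m\in\mathbb N$, any $w_0$ with $\cL(w_0)>0$, any $\delta\in(0,1)$, and deterministic steps satisfying
\[
0<\eta_t\le\eta^*(m,\Delta_t),\qquad\text{where}\quad
\Delta_t=\frac{\cL(w_0)}\delta\prod_{k<t}\Big(1-\frac{\alpha\eta_k}2\Big).
\]
Then there is an event $\cE$ of probability at least $1-\delta$ such that, for all $t\ge0$,
\[
\cL(w_t)\le\frac{4\lambda}{\gamma(\Delta_t)}\,\Delta_t\ \text{ on }\cE,
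\qquad
\E\big[\cL(w_t)\mathbf 1_\cE\big]\le\frac{4\lambda}{\gamma(\Delta_t)}\prod_{k<t}\Big(1-\frac{\alpha\eta_k}2\Big)\,\cL(w_0).
\]
In particular, this holds for every constant step $0<\eta\le\eta^*(m,\cL(w_0)/\delta)$.
\end{theorem}

For $\omega\equiv2\lambda$, the step $\eta^*$ does not depend on $\delta$ and is at least a constant multiple of the step in \cite{BBM18}. Since $w_t$ takes finitely many values, letting $\delta\to0$ gives $\E\,\cL(w_t)\le2(1-\alpha\eta^*/2)^t\cL(w_0)$. This is \cite[Theorem 1]{BBM18} up to constants.

\begin{proof}
Let $K=3\cdot10^9$ and $c=1/(576K)$. We first work at a fixed level $\Delta$, and write
\[
\gamma=\gamma(\Delta),\quad R=\frac{\sqrt{\alpha\Delta}}\gamma,\quad
\bo(r)=\max\{\gamma,\omega(r)\},\quad\chi(r)=r\bo(r),\quad\psi(r)=\int_0^r\chi(t)\,dt.
\]
The function $\bo$ is again a modulus, hence subadditive, and $\bo(R)=\gamma$. Treating $r\le R$ and $r>R$ separately, we get
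\begin{equation}\label{eq:growth}
\frac{\bo(r)}\gamma\le\max\Big\{1,\frac rR\Big\},\qquad
\frac{\bo(r)}\gamma\le1+\frac{\chi(r)^{1/2}}{(\alpha\Delta)^{1/4}}.
\end{equation}
The ratio $\psi(r)/r^2=\int_0^1t\,\bo(tr)\,dt$ is non-decreasing in $r$. As $\max\{\gamma,t\bo(r)\}\le\bo(tr)\le\bo(r)$ for $t\in[0,1]$,
\begin{equation}\label{eq:psi}
\tfrac13r^2\bo(r)\le\psi(r)\le\tfrac12r^2\bo(r),\qquad
\psi(r)\ge\tfrac12\gamma r^2,\qquad\chi(r)^2\ge2\gamma\psi(r).
\end{equation}
The gradient of $x\mapsto\psi(\|x\|)$ is $\bo(\|x\|)x$. For $\|y\|\le\|x\|\le r$ we have $\bo(\|x\|)\|y\|\le\bo(\|y\|)\|x\|$, and so
\begin{equation}\label{eq:lip}
\big\|\bo(\|x\|)x-\bo(\|y\|)y\big\|\le\bo(\|x\|)\|x-y\|+\bo(\|y\|)(\|x\|-\|y\|)\le2\bo(r)\|x-y\|.
\end{equation}
In particular, $\psi(\|\cdot\|)$ is $4\lambda$-smooth and $\chi$ is $4\lambda$-Lipschitz. Finally, if $x$ and $x+y$ lie within distance $r$ of $a$, Definition~\ref{def:mod} gives
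\begin{equation}\label{eq:taylor}
\cL(x+y)\le\cL(x)+\langle\nabla\cL(x),y\rangle+\tfrac12\langle y,H_ay\rangle+\tfrac12\bo(r)\|y\|^2.
\end{equation}

Let $P_a$ be the spectral projection of $H_a$ for the interval $[0,\infty)$. A \emph{splitting} of a point $w$ is a triple $(a,v,z)$ with $w=v+z$ and $P_az=z$. For a splitting, write $d=\|v-a\|$, $r=\|z\|$ and $G=\|\nabla\cL(v)\|$, and define its potential by
\[
\Phi=\cL(v)+\psi(d)+K\psi(r).
\]
Adding the smoothness bounds for $\cL(v+z)$ and $\cL(v-z)$, and using $\cL(v-z)\ge0$ and \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:loss}
\cL(w)\le2\cL(v)+\lambda r^2\le\frac{4\lambda}\gamma\,\Phi.
\end{equation}
Call the splitting \emph{balanced} if $\psi(d)\le r\,(G+\chi(r))$.

\begin{claim}\label{cl:reset}
For every splitting of $w$ there is a balanced splitting of $w$ whose potential is no larger.
\end{claim}

Suppose that $(a,v,z)$ is not balanced. Put $a'=w$, $z'=P_wz$, $y=z-z'$ and $v'=v+y$. Then $\|v'-a'\|=\|z'\|$, so the new splitting is balanced by \eqref{eq:psi}. Both $v$ and $v'$ lie within distance $r$ of $w$, and $\langle y,H_wy\rangle\le0$. By \eqref{eq:taylor} and \eqref{eq:psi},
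\[
\cL(v')+\psi(\|v'-a'\|)\le\cL(v)+Gr+\tfrac12\bo(r)\big(\|y\|^2+\|z'\|^2\big)
\le\cL(v)+r(G+\chi(r))<\cL(v)+\psi(d).
\]
Since also $\|z'\|\le r$, the claim follows.

\begin{claim}\label{cl:step}
Let $(a,v,z)$ be a balanced splitting of $w$ with $\Phi\le\Delta$. Let $w^+$ be the result of one SGD step of size $\eta\le\eta^*(m,\Delta)$ from $w$. Then $w^+$ has a splitting whose potential satisfies $\E\,\Phi^+\le(1-\alpha\eta/2)\Phi$.
\end{claim}

Write $H=H_a$, $P=P_a$, $g=\nabla\cL(v)$ and $w^+=w-\eta\nabla\cL(w)-\zeta$, so that $\E\zeta=0$. Define
\begin{gather*}
e=\nabla\cL(w)-g-Hz-\bo(r)z,\qquad
\bar v=v-\eta(g+e),\qquad\bar z=z-\eta\big(Hz+\bo(r)z\big),\\
v^+=\bar v-(I-P)\zeta,\qquad z^+=\bar z-P\zeta.
\end{gather*}
Since $H$ commutes with $P$, the triple $(a,v^+,z^+)$ is a splitting of $w^+$. Set
\[
X=\chi(r),\qquad Y=\chi(d),\qquad h=\langle z,Hz\rangle\ge0,\qquad S=G^2+Y^2+\tfrac K2X^2.
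\]
The PL condition, \eqref{eq:psi} and $\gamma\ge\alpha$ give $S\ge\alpha\Phi$.

\medskip\noindent\emph{The step without noise.}
If $d\le40r$, then $Y\le1600X$. If $d>40r$, then $dY\le3\psi(d)\le3r(G+X)$ gives $Y\le\frac3{40}(G+X)$. In both cases $Z:=Y+3X\le\frac3{40}G+1603X$, and therefore
\begin{equation}\label{eq:Z}
11Z^2\le\tfrac18G^2+\tfrac K{48}X^2.
\end{equation}
The points $v$ and $w$ lie within distance $d+r$ of $a$, and $\bo(d)r\le\max\{X,Y\}$. Hence
\[
\|e\|\le\bo(d+r)r+X\le\bo(d)r+2X\le Z.
\]
The function $V(x)=\cL(x)+\psi(\|x-a\|)$ is $5\lambda$-smooth, and $\|\nabla V(v)-g\|=Y\le Z$. Using $\eta\lambda\le1/40$ and $2GZ\le G^2/8+8Z^2$, we find
\[
V(\bar v)\le V(v)-\eta(G^2-2GZ-Z^2)+5\lambda\eta^2(G^2+Z^2)\le V(v)-\eta\big(\tfrac34G^2-10Z^2\big).
\]
On the range of $P$ we have $0\preceq\eta(H+\bo(r)I)\preceq I$, so $\|\bar z\|^2\le r^2-\eta(h+\bo(r)r^2)$. The monotonicity of $\psi(r)/r^2$ and \eqref{eq:psi} now give
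\[
\psi(\|\bar z\|)\le\psi(r)-\tfrac13\bo(r)\big(r^2-\|\bar z\|^2\big)\le\psi(r)-\tfrac\eta3(\gamma h+X^2).
\]
By the last two displays and \eqref{eq:Z}, the potential $\bar\Phi$ of $(a,\bar v,\bar z)$ satisfies
\begin{equation}\label{eq:drift}
\bar\Phi\le\Phi-\eta\big(\tfrac58S+\gamma h\big).
\end{equation}

\medskip\noindent\emph{The size of the noise.}
Let $s^2=\E\|\zeta\|^2$. Since $\|\nabla\ell_i\|^2\le2\beta\ell_i$ and $\eta\beta/m\le c\alpha/\gamma$,
\begin{equation}\label{eq:var}
s^2\le\frac{2\eta^2\beta}m\cL(w)\le\frac{2c\eta\alpha}\gamma\cL(w).
\end{equation}
Together with \eqref{eq:loss}, this gives $s^2\le8c^2R^2\le R^2$.

The vector $\zeta$ is the sum of the $m$ independent centered vectors $\zeta_j=\frac\eta m(\nabla\ell_{i^{(j)}}(w)-\nabla\cL(w))$. From $\Phi\le\Delta$ we get $\cL(v)\le\Delta$ and $r\le\sqrt{\Delta/\alpha}$. By \eqref{eq:maxgrad}, $\|\nabla\ell_i(w)\|\le3\beta\sqrt{\Delta/\alpha}$ for all $i$, and thus $\|\zeta_j\|\le6cR\le R$. Expanding the fourth moment,
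\[
\E\|\zeta\|^4\le3s^4+\sum_j\E\|\zeta_j\|^4\le4R^2s^2.
\]
By Cauchy--Schwarz, $\E\|\zeta\|^3\le2Rs^2$. So \eqref{eq:growth} yields
\begin{equation}\label{eq:third}
\E\big[\bo(\|\zeta\|)\|\zeta\|^2\big]\le3\gamma s^2.
\end{equation}
We also need a bound on $\cL(w)$ that does not involve $\lambda$. Adding \eqref{eq:taylor} for $x=v$ and $y=\pm z$ gives
\begin{equation}\label{eq:loss2}
\cL(w)\le2\cL(v)+h+\bo(d+r)r^2\le2\cL(v)+h+3\psi(d)+6\psi(r)\le3\Phi+h.
\end{equation}

\medskip\noindent\emph{The cost of the noise.}
Let $b=\max\{\|\bar v-a\|,\|\bar z\|\}$. Expand the three terms of $\Phi^+$ about $\bar v$ and $\bar z$, using \eqref{eq:taylor} and \eqref{eq:lip}. The linear terms have mean zero. The only term containing $H$ is $\frac12\langle(I-P)\zeta,H(I-P)\zeta\rangle$, which is non-positive. Hence, by subadditivity of $\bo$ and \eqref{eq:var}--\eqref{eq:loss2},
\begin{align}
\E\,\Phi^+-\bar\Phi&\le\E\Big[\bo(b+\|\zeta\|)\big(\tfrac32\|(I-P)\zeta\|^2+K\|P\zeta\|^2\big)\Big]\notag\\
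&\le4K\bo(b)s^2\ \le\ 8Kc\eta\,\frac{\alpha\bo(b)}\gamma\,(3\Phi+h).\label{eq:cost}
\end{align}
We bound $\bo(b)$ in two ways. First, $\frac12\gamma b^2\le\bar\Phi\le\Delta$ gives $b/R\le\sqrt{2\gamma/\alpha}$. By the first inequality of \eqref{eq:growth},
\[
\frac{\alpha\bo(b)}\gamma\,h\le\sqrt{2\alpha\gamma}\,h\le2\gamma h.
\]
Second, $\chi(b)\le\max\{X,\ Y+4\lambda\eta(G+Z)\}\le2\sqrt S$. By the second inequality of \eqref{eq:growth} and $\Phi\le\Delta$,
\[
\frac{\alpha\bo(b)}\gamma\,\Phi\le\alpha\Phi+(\alpha\Phi)^{3/4}\chi(b)^{1/2}\le3S.
\]
So \eqref{eq:cost} is at most $8Kc\eta(9S+2\gamma h)\le\eta(S/8+\gamma h)$. With \eqref{eq:drift}, we get $\E\,\Phi^+\le\Phi-\eta S/2\le(1-\alpha\eta/2)\Phi$. This proves Claim~\ref{cl:step}.

\medskip
To finish the proof, we construct balanced splittings of the iterates $w_t$, with potentials $\Phi_t$ computed at level $\Delta_t$. We stop at the first time $\tau$ for which $\Phi_\tau>\Delta_\tau$. Start from $(w_0,w_0,0)$, so that $\Phi_0=\cL(w_0)=\delta\Delta_0$. For $t<\tau$, apply Claim~\ref{cl:step} at level $\Delta_t$, lower the level to $\Delta_{t+1}$, and then apply Claim~\ref{cl:reset}. Lowering the level does not increase $\gamma$, so it does not increase the potential.

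It follows that $\Phi_{t\wedge\tau}/\Delta_{t\wedge\tau}$ is a non-negative supermartingale with initial value $\delta$. Thus $\Pr(\tau\le t)\le\delta$ for all $t$, and $\cE=\{\tau=\infty\}$ has probability at least $1-\delta$. We have $\Phi_t\le\Delta_t$ on $\cE$, and $\E[\Phi_t\mathbf 1_\cE]\le\delta\Delta_t$. Both assertions now follow from \eqref{eq:loss}.
\end{proof}

\section{Losses with H\"older Hessians and Implications for Step and Batch Sizes}\label{sec:impl}

Suppose that $\|\nabla^2\cL(x)-\nabla^2\cL(y)\|\le\rho\|x-y\|^\nu$ for some $\nu\in(0,1]$. Then $\cL$ has modulus $\omega(r)=\min\{2\lambda,\rho r^\nu\}$, and Definition~\ref{def:mod} gives
\begin{equation}\label{eq:holder}
\gamma(\Delta)=\max\Big\{\alpha,\ \min\big\{2\lambda,\ (\rho^2\alpha^\nu\Delta^\nu)^{1/(2+2\nu)}\big\}\Big\}.
\end{equation}
As the level falls, $\gamma$ decreases to $\alpha$, so the admissible step grows during training.

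\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:upper}, let the Hessian be H\"older as above and let $0<\varepsilon\le\cL(w_0)$. Put $\Delta_0=\cL(w_0)/\delta$ and
\[
q=\Big(\frac{\rho^2\Delta_0^\nu}{\alpha^{2+\nu}}\Big)^{1/(2+2\nu)},\qquad\Lambda=\log\frac{4\lambda\Delta_0}{\alpha\varepsilon}.
\]
With probability at least $1-\delta$, we have $\cL(w_t)\le\varepsilon$ for all $t\ge T$, where
\begin{align*}
T&=O\Big(\Big(\frac\lambda\alpha+\frac{\beta(1+q)}{m\alpha}\Big)\Lambda\Big)&&\text{for the constant step }\eta^*(m,\Delta_0),\\
T&=O\Big(\Big(\frac\lambda\alpha+\frac\beta{m\alpha}\Big)\Lambda+\frac{\beta q}{\nu m\alpha}\Big)&&\text{for the steps }\eta_t=\eta^*(m,\Delta_t).
\end{align*}
The implied constants are absolute.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper} it suffices that $\Delta_T\le e^{-\Lambda}\Delta_0$. By \eqref{eq:holder},
\[
\gamma(2^{-k}\Delta_0)\le\alpha\big(1+2^{-k\nu/4}q\big)\qquad(k\ge0).
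\]
The case $k=0$ gives the first bound. For the second, the number of $t$ with $2^{-k-1}\Delta_0<\Delta_t\le2^{-k}\Delta_0$ is at most
\[
1+\frac2{\alpha\,\eta^*(m,2^{-k}\Delta_0)}=O\Big(\frac\lambda\alpha+\frac\beta{m\alpha}\big(1+2^{-k\nu/4}q\big)\Big).
\]
Sum over $0\le k\le\Lambda/\log2$, and use $\sum_k2^{-k\nu/4}=O(1/\nu)$.
\end{proof}

The case $\nu=m=1$ is the bound stated in the introduction. Both schedules are fixed before the run. The polynomial dependence on $1/\delta$ can be avoided by making $\lceil\log_2(1/\delta)\rceil$ independent runs at confidence $1/2$ and keeping the final point with the smallest loss.

The theorem also shows that a step of order $1/\lambda$, as in full gradient descent, is admissible once $m\ge\beta\gamma(\Delta_0)/(\lambda\alpha)$. For a Lipschitz Hessian this batch size scales as $\alpha^{-3/4}$, compared with $\alpha^{-1}$ when $\gamma=2\lambda$.

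\section{A Matching Lower Bound for a Class of Over-parametrized Losses}\label{sec:lower}

If $\gamma(\Delta)=O(\alpha)$, then $\eta^*$ has order $\min\{1/\lambda,m/\beta\}$, as for quadratic losses \cite{MBB18}. Constant steps above $2/\lambda$ already diverge when $\ell_i(w)=\lambda w^2/2$. It remains to treat $\gamma(\Delta)\gg\alpha$ and steps of size at most $2/\lambda$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<\alpha\le2\lambda\le2\beta$, let $\omega$ be a modulus, and let $\Delta>0$ satisfy $\gamma:=\gamma(\Delta)\ge C\alpha$. Then, for some $n$, there are $\beta$-smooth losses $\ell_1,\dots,\ell_n$ on $\re^{n+1}$ satisfying Assumption~\ref{as:int}, and a point $w_0$ with $\cL(w_0)=\Delta$, such that $\cL$ is real-analytic, $\lambda$-smooth and $\alpha$-PL,
\[
\|\nabla^2\cL(x)-\nabla^2\cL(y)\|\le\omega(\|x-y\|)\qquad\text{for all }x,y,
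\]
and the following hold for \eqref{eq:sgd}, for every $m$, every sequence of mini-batches and all steps $\eta_t\in[0,2/\lambda]$.
\begin{enumerate}
\item[(i)] $\cL(w_t)>\Delta/2$ for all $t<\dfrac{\beta\gamma}{Cm\alpha^2}$.
\item[(ii)] If $\eta_t\ge\dfrac{Cm\alpha}{\beta\gamma}$ for all $t$, then $\cL(w_t)>\Delta/2$ for all $t$.
\end{enumerate}
\end{theorem}

Part (ii) matches the step size of Theorem~\ref{thm:upper} and part (i) matches its rate, at any fixed confidence level. Here we use $\gamma(\Delta/\delta)\le\delta^{-1/2}\gamma(\Delta)$, which is immediate from the definition. The statements hold on every sample path, so they also cover reshuffling, greedy selection of samples, and steps chosen after seeing the batch.

For example, fix $\beta,\lambda,\rho,m$ and the initial loss, and let $\alpha\to0$. Theorem~\ref{thm:lower} and Corollary~\ref{cor} show that, over losses with a $\rho$-Lipschitz Hessian, the best step size rule with values in $[0,2/\lambda]$ needs $\Theta(\alpha^{-7/4})$ iterations in the worst case to halve the loss with probability $1/2$.

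\begin{proof}
We build a normalized instance and rescale it at the end. Let $n\ge1$ and $D\ge2048$. For $(p,u)\in\re\times\re^n$, put
\[
s_j=\frac{p-\sqrt n\,u_j}D,\qquad B(p)=32\Big(1+\cos\frac{p-D}2\Big),\qquad\sigma(u)=\frac{\|u\|^2}{256+\|u\|^2}.
\]
With $x_\pm=\max\{\pm x,0\}$, define
\begin{align*}
f_i(p,u)&=\frac D2(s_i)_+^2+\frac D{2n}\sum_{j=1}^n(s_j)_-^2+\frac12\|u\|^2+B(p)\sigma(u),\\
F(p,u)&=\frac1n\sum_{i=1}^nf_i(p,u)=\frac D{2n}\sum_{j=1}^ns_j^2+\frac12\|u\|^2+B(p)\sigma(u).
\end{align*}
The $f_i$ are non-negative and vanish at the origin, and $F$ is real-analytic. Informally, sample $i$ lowers $p$ while raising $u_i$, and wherever $B'<0$ a non-zero $u$ pushes $p$ back up. Direct computation gives
\begin{equation}\label{eq:B}
|B'|\le16,\qquad|B'|\sigma\le\tfrac12\|u\|,\qquad B\sigma\le\tfrac14\|u\|^2,\qquad u+B\nabla\sigma=\kappa u,
\end{equation}
where $\kappa=\kappa(p,u)\in[1,\frac32]$.

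\begin{claim}\label{cl:inst}
$F$ is $\frac1{50D}$-PL. For an absolute constant $M\ge20$, the function $F$ is $M$-smooth, each $f_i$ is $(M+\frac{n+1}D)$-smooth, and $\|\nabla^2F(x)-\nabla^2F(y)\|\le M\min\{1,\|x-y\|\}$.
\end{claim}

The partial gradients are
\[
\nabla_uF=\Big(\kappa+\frac1D\Big)u-\frac pD\,\frac{\mathbf 1}{\sqrt n},\qquad
\partial_pF=\frac pD-\frac{\langle u,\mathbf 1\rangle}{D\sqrt n}+B'\sigma.
\]
With $G=\|\nabla F\|$, they give $\|u\|\le G+|p|/D$ and $|p|/D\le G+\frac34\|u\|$. Hence $\|u\|\le8G$ and $|p|/D\le7G$, and so
\[
F\le\frac{p^2}D+\|u\|^2\le(49D+64)G^2\le50DG^2.
\]
The first term of $f_i$ is $\frac{n+1}D$-smooth. The linear map $(p,u)\mapsto(s_j)_j$ has squared norm at most $2n/D^2$, so the sums over $j$ in $f_i$ and in $F$ are $\frac2D$-smooth. On any line, suitably parametrized by arc length $t$, the function $\sigma$ equals $1-256/(A+t^2)$ for some $A\ge256$. Therefore the derivatives of $B\sigma$ up to order three are bounded by constants independent of $n$ and $D$. Since $F-B\sigma$ is quadratic, the claim follows.

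\begin{claim}\label{cl:walls}
Run \eqref{eq:sgd} on the $f_i$ from $(D,0)$, with arbitrary mini-batches and steps in $[0,\frac1{20}]$. Then $F(p_t,u_t)>\frac12F(D,0)$ for all $t<Dn/(2^{14}m)$. If all steps are at least $1024m/n$, this holds for every $t$.
\end{claim}

Let $T\le\infty$ be the first time with $p_T<3D/4$, and write $U=\frac1{\sqrt n}\sum_ju_j$. We first show by induction that, up to and including time $T$,
\begin{equation}\label{eq:inv}
u_j\ge0\ \text{ for all }j,\qquad U\le1,\qquad p+U\le D.
\end{equation}
Consider a step of size $\eta$ from a point satisfying \eqref{eq:inv} and $p\ge3D/4$. At such a point $s_j\le1$ and $(s_j)_-\le\sqrt n\,u_j/D$. If the index $j$ occurs $N_j$ times in the batch, the update is
\begin{gather*}
u_j^+=\tilde u_j+k_j,\qquad\tilde u_j=(1-\eta\kappa)u_j-\frac{\eta(s_j)_-}{\sqrt n},\qquad k_j=\frac{\eta\sqrt n\,N_j}m(s_j)_+,\\
p^+=p-\frac1{\sqrt n}\sum_jk_j+\frac\eta n\sum_j(s_j)_--\eta B'(p)\sigma(u).
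\end{gather*}
Here $(1-2\eta)u_j\le\tilde u_j\le(1-\eta)u_j$, $k_j\ge0$ and $\frac1{\sqrt n}\sum_jk_j\le\eta$. It follows that $u_j^+\ge0$, that $U^+\le(1-\eta)U+\eta\le1$, and that
\begin{equation}\label{eq:slow}
p^+\ge p-17\eta>p-1.
\end{equation}
Moreover, $p^++U^+=p+U-\eta\kappa U-\eta B'(p)\sigma(u)$. If $p\ge D-2\pi$, then $B'(p)\ge0$, and this quantity is at most $D$. Otherwise it is at most $p+2\le D$. This proves \eqref{eq:inv}. For $t<T$, Jensen's inequality gives
\[
F(p_t,u_t)\ge\frac{(p_t-U_t)^2}{2D}\ge\frac{(3D/4-1)^2}{2D}>\frac D4=\frac12F(D,0).
\]

It remains to bound $T$ from below. A \emph{wall} is a maximal interval on which $B'\le-8$. Each wall has length $4\pi/3>4$, and $[3D/4,D]$ contains at least $\lfloor D/(16\pi)\rfloor\ge D/64$ walls. Put
\[
b=\frac{256}{\sqrt n},\qquad\Psi=p+\frac2{\sqrt n}\sum_j(u_j-b)_+.
\]
By \eqref{eq:inv}, $p\le\Psi\le p+2$. Consider a step before time $T$ that starts with $p$ in a wall. Replacing $u$ by $\tilde u$ lowers $\Psi$ by at most
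\[
\frac{4\eta}{\sqrt n}\sum_{j:\,u_j>b}u_j\le4\eta\min\Big\{1,\frac{\|u\|^2}{256}\Big\}\le8\eta\,\sigma(u)\le-\eta B'(p)\sigma(u).
\]
The last term in the formula for $p^+$ makes up for this loss. Hence
\[
\Psi^+-\Psi\ge\frac1{\sqrt n}\sum_j\xi_j,\qquad\xi_j=2(\tilde u_j+k_j-b)_+-2(\tilde u_j-b)_+-k_j.
\]
We have $\xi_j\ge0$ if $N_j=0$ or $\tilde u_j\ge b$. There are at most $m$ other indices, and for each of them $\xi_j\ge2(k_j-b)_+-k_j\ge-b$. Therefore
\begin{equation}\label{eq:leak}
\Psi^+\ge\Psi-\frac{256m}n.
\end{equation}
For these other indices we also have $u_j<2b$, so $s_j\ge\frac34-\frac{512}D\ge\frac12$. If $\eta\ge1024m/n$, this gives $k_j\ge2b$ and $\xi_j\ge0$. In that case $\Psi^+\ge\Psi$.

Suppose that $T<\infty$, and let $[x,y]\subset[3D/4,D]$ be a wall; note that $y<D=p_0$. Let $t_2\le T$ be the first time with $p_{t_2}<x$. Let $t_1-1$ be the last time before $t_2$ at which $p>y$. Then $p_{t_1}>y-1$ by \eqref{eq:slow}, and $p_t\in[x,y]$ for $t_1\le t<t_2$. Moreover,
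\[
\Psi_{t_1}-\Psi_{t_2}>(y-1)-(x+2)>1.
\]
This is impossible if all steps are at least $1024m/n$, so in that case $T=\infty$. In general, \eqref{eq:leak} gives $t_2-t_1\ge n/(256m)$. Different walls correspond to disjoint sets of times, so $T\ge Dn/(2^{14}m)$. This proves Claim~\ref{cl:walls}.

\medskip
We now rescale. Set
\[
\mu=\frac\gamma{4M},\qquad D=\frac\mu{50\alpha},\qquad n=\Big\lfloor\frac\beta{200\alpha}\Big\rfloor,\qquad\theta=\frac{10\sqrt{\alpha\Delta}}\mu,
\]
and let $\ell_i(w)=\mu\theta^2f_i(w/\theta)$ and $w_0=\theta\,(D,0)$. Since $2\beta\ge\gamma\ge C\alpha$, a large enough $C$ ensures $D\ge2048$ and $n\ge\beta/(400\alpha)\ge1$.

We have $\cL(w_0)=\mu\theta^2D/2=\Delta$. By Claim~\ref{cl:inst}, $\cL$ is PL with constant $\mu/(50D)=\alpha$, and smooth with constant $\mu M=\gamma/4\le\lambda/2$. Each $\ell_i$ is smooth with constant $\lambda/2+50\alpha(n+1)\le\beta$. Let $R=\sqrt{\alpha\Delta}/\gamma\le\theta$. Because $\gamma>\alpha$, continuity gives $\omega(R)=\gamma$. So the Hessians of $\cL$ at two points a distance $r$ apart differ by at most
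\[
\mu M\min\{1,r/\theta\}\le\omega(R)\min\{1,r/R\}\le\omega(r).
\]
Finally, a step $\eta\le2/\lambda$ on the $\ell_i$ is a step $\mu\eta\le1/20$ on the $f_i$ in the variable $w/\theta$. For a large enough absolute constant $C$,
\[
\frac{Dn}{2^{14}m}\ge\frac{\beta\gamma}{Cm\alpha^2}\qquad\text{and}\qquad\frac{1024m}{\mu n}\le\frac{Cm\alpha}{\beta\gamma}.
\]
Parts (i) and (ii) now follow from Claim~\ref{cl:walls}.
\end{proof}

\end{document}
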